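# Hessian Riemannian Flow with Population-Specific Affine Costs: Which Acyclic Two-Terminal Networks Guarantee Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hessian Riemannian flow for multi-population Wardrop equilibrium when each population pays, on each edge, its own strictly increasing affine function of the total load. Such costs need not be monotone, need not have a potential, and may have several equilibria. We prove that the loads converge to equilibrium loads from every interior starting point if each block of the network is a theta graph or has at most three independent cycles. For acyclic two-terminal networks, this condition is also necessary. Every other such network carries an open set of four-population instances that have a unique equilibrium and for which almost no trajectory converges. The proof for three independent cycles rests on the fact that the cumulative loads evolve without expanding areas, although they may expand lengths.

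## I. Introduction

Cars and trucks share the same roads, but congestion on a given road does not cost them the same. When every driver takes a route that is cheapest for that driver's own type, traffic is in a multi-population Wardrop equilibrium. Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan and Gomes [1] proposed to compute this equilibrium with the Hessian Riemannian flow (HRF) of [2], [3]. In this differential equation, each population moves against its own costs in the metric of the entropy. On parallel edges, it is the replicator dynamics. The convergence theorem of [1] assumes strictly monotone costs.

That assumption excludes the basic model of heterogeneous traffic, in which population $r$ pays $a_e^rz_e+b_e^r$ on an edge with total load $z_e$. The Jacobian of these costs on an edge has constant rows, and it is positive semidefinite only if all the slopes agree. Weighting the populations repairs this only when the ratios between slopes are the same on all shared edges. Equilibria of the model can be found by pivoting [4], but computing one is PPAD-complete [5]. In this paper, we leave the positive slopes arbitrary and ask which networks force the flow to converge.

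The corresponding question for uniqueness has been answered. Konishi [6] showed that heterogeneous users can have several equilibrium loads. Milchtaich [7] proved that an undirected two-terminal network guarantees uniqueness exactly when it is a series of nearly parallel networks, and Richman and Shimkin [8] treated atomic users. The blocks of these networks are single edges or theta graphs.

Less is known about dynamics. The replicator dynamics converges when all users have the same costs [9], but heterogeneous games have a potential only under restrictive conditions [10]. Marcotte and Wynter [11] weaken monotonicity by another condition on the costs. The closest result to ours is that of Cianfanelli and Como [12], who proved global stability of the logit dynamics, at a fixed noise level, on parallel routes and their series compositions. On other networks, that dynamics can bifurcate [13]. In contrast, the HRF has rest points that are not equilibria, and our convergence theorem covers networks with several equilibrium loads.

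Our proofs use three known ideas:

- Time averages of the replicator dynamics follow a perturbed best-response dynamics, as shown by Hofbauer, Sorin and Viossat [14].
- Contraction of areas implies convergence in smooth autonomous systems, as shown by Smith [15] and by Li and Muldowney [16]. Their theorems do not apply directly here, because our reduced system depends on time and has a discontinuous limit.
- Three players can cycle under fictitious play, as in Jordan's game [17]. Our counterexample reproduces that cycle.

The main contributions of this paper are as follows:

- For these affine costs, we prove convergence of the loads on theta graphs, with error $O(\log t/t)$. We also prove it on arbitrary networks when the feasible loads form a set of dimension at most three.
- We show that these two cases, applied block by block, account for all acyclic two-terminal networks on which the HRF always converges. On the remaining ones, even time averages can fail to converge.

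Section II presents the model and the classification. Section III rewrites the flow in terms of cumulative loads and treats theta graphs. Section IV treats dimension three, and Section V proves necessity. Section VI gives examples, and Section VII concludes.

## II. Multi-Population Wardrop Model

The model consists of the following data.

- $G$ is a loopless directed multigraph with edge set $E$ and vertex–edge incidence matrix $K$. A network with several interchangeable exits, as in [1], is represented by merging the exits into one vertex.
- Population $r\in\{1,\dots,P\}$ has a net input vector $B^r$ and a set $E_r\subset E$ of available edges that contains no directed cycle. Its admissible flows form the polytope
$$\mathcal A^r=\{x\in\mathbb R^E_{\ge0}:\ Kx=B^r,\ x_e=0\text{ for }e\notin E_r\}.$$
We assume that $\mathcal A^r$ has an *interior* point, meaning one that is positive on $E_r$.
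- A profile $J=(\jmath^1,\dots,\jmath^P)$ of admissible flows has *load* $z=\sum_r\jmath^r$. Fixed vehicle sizes can be absorbed by rescaling each $\jmath^r$.
- The cost vector of population $r$ is
$$c^r(z)=A^rz+b^r,\qquad A^r=\operatorname{diag}(a^r_e),\quad a_e^r>0. \tag{1}$$

**Definition 1.** A profile $J$ with load $z$ is a *Wardrop equilibrium* if each $\jmath^r$ minimizes $\langle c^r(z),\cdot\rangle$ over $\mathcal A^r$.

Write $X=\operatorname{diag}(x)$, and let $+$ denote the pseudoinverse. The HRF of [1] is
$$\dot\jmath^r=-M(\jmath^r)\,c^r(z),\qquad M(x)=X-XK^T(KXK^T)^{+}KX. \tag{2}$$
Trajectories always start at interior points.

**Definition 2.** A trajectory *converges* if $z(t)$ has a limit and every accumulation point of $J(t)$ is a Wardrop equilibrium.

If there are finitely many equilibria, this implies that $J(t)$ tends to one of them, since its limit set is connected.

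Blocks, cycles and cycle rank refer to the underlying undirected graph. A *block* is a maximal connected subgraph without a cut vertex. Its *cycle rank* is the number of edges minus the number of vertices plus one. A *theta graph* consists of two vertices, the poles, joined by any number $k\ge2$ of internally disjoint paths, the branches. A network is *two-terminal* if every edge lies on a directed path from a given origin to a given destination.

**Theorem 1.**

*(a) Suppose that each block of $G$ is a theta graph or has cycle rank at most three. Then, for all populations as above and all costs (1), every trajectory converges.*

*(b) Suppose that $G$ is acyclic and two-terminal and has a block of neither kind. Then there are four populations, each with two routes from the origin to the destination, and a nonempty open set of costs (1) with positive coefficients, for which:*

1. *the Wardrop equilibrium is unique;*
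2. *for almost every initial point, $z(t)$ has no limit;*
3. *for a nonempty open set of initial points, $t^{-1}\int_0^tz$ has no limit either.*

## III. The Flow in Cumulative Variables

The positive constants $C$ and $\epsilon$ may depend on the instance and the initial point, and may change from line to line.

### A. Problem Reformulation

A *circuit* is the signed incidence vector $g\in\{0,\pm1\}^E$ of a cycle. Every $d\in\ker K$ has a *conformal decomposition*: it is a sum of at most $|E|$ terms $\alpha g$, where $\alpha>0$ and $g$ is a circuit with $g_ed_e>0$ on its edges.

A face of $\mathcal A^r$ is determined by its *support* $S$, the set of edges that it uses. For $y\in\mathbb R^E$, let $\chi_S^r(y)$ be the minimizer over this face of
$$\sum_{e\in S}x_e\big(\log(x_e/\jmath^r_e(0))-1\big)+\langle y,x\rangle .$$
It is the unique point of $\mathcal A^r$ that has support $S$ and satisfies
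$$\langle\log(x/\jmath^r(0))+y,\ g\rangle=0\quad\text{for all circuits }g\text{ in }S. \tag{3}$$
Differentiating (3) gives $D\chi^r_S=-M(\chi^r_S)$. In particular, $\chi_S^r$ is smooth and Lipschitz.

**Lemma 1.**

*(a) For $x=\chi_S^r(y)$, we have $|M_{ef}(x)|\le x_e$ and*
$$M(x)=\sum_gw_g\,gg^T,\qquad 0<w_g\le Ce^{-\epsilon|\langle y,g\rangle|}.$$
*The sum is over the circuits in $S$, taken up to sign, and the weights are continuous in $y$.*

*(b) Fix $q\in\mathbb R^E$, and let $S$ be the support of the face of $\mathcal A^r$ that minimizes $\langle q,\cdot\rangle$. Then, with constants depending on $q$,*
$$|\chi^r_{E_r}(tq+y)-\chi^r_S(y)|\le Ce^{-\epsilon t}\quad\text{whenever }|y|\le\epsilon t.$$

*Proof.* (a) On $\mathbb R^S$, the matrix $M(x)X^{-1}$ is the projection onto the cycle space that is orthogonal for the resistances $1/x_e$. Kirchhoff's theorem [18] expresses this projection as an average over the maximal forests $T$ of $S$, with probabilities proportional to $\prod_{e\in T}x_e$. The map associated with $T$ sends each $e\in T$ to zero and each $e\notin T$ to its fundamental circuit.

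Multiply by $X$ and collect the pairs $(T,e)$ with the same union $F=T\cup\{e\}$. This gives the stated sum, with
$$w_g=\Big(\sum_{F\text{ with circuit }g}\ \prod_{e\in F}x_e\Big)\Big/\Big(\sum_T\prod_{e\in T}x_e\Big).$$
Hence $|M_{ef}|\le\sum_{g\ni e}w_g=M_{ee}\le x_e$. Since $x$ is bounded, (3) yields $w_g\le\min_{e\in g}x_e\le Ce^{-\epsilon|\langle y,g\rangle|}$.

(b) Let $x=\chi^r_{E_r}(tq+y)$ and $x'=\chi^r_S(y)$, and let $\alpha g$ be a term in a conformal decomposition of $x-x'$. If $g$ were in $S$, then $\langle q,g\rangle=0$, and (3) would give $\langle\log(x/x'),g\rangle=0$. This contradicts conformality.

Therefore $x'+\alpha g$ is admissible and lies outside the optimal face, so $\langle q,g\rangle>0$. There are finitely many circuits, so (3) gives $\langle\log x,g\rangle\le C-\epsilon t$. Some edge with $g_e=1$ thus satisfies $\alpha\le x_e\le Ce^{-\epsilon t}$. ∎

Let $Z$ solve the globally Lipschitz equation $\dot Z=\sum_r\chi^r_{E_r}(A^rZ+tb^r)$ with $Z(0)=0$. The summands solve (2) with the prescribed initial values. Hence the HRF exists for all $t\ge0$, and $Z=\int_0^tz$. In terms of the *average load* $u=Z/t$,
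$$\jmath^r(t)=\chi^r_{E_r}(t\,c^r(u)),\qquad z=\Phi_t(u):=\sum_r\chi^r_{E_r}(t\,c^r(u)),\qquad t\dot u=z-u. \tag{4}$$

Let $U$ be the span of the circuits that lie in some $E_r$. The polytope of feasible loads $Q=\sum_r\mathcal A^r$ has affine hull $\mathcal Z=z(0)+U$. For a family $\mathbf S=(S_1,\dots,S_P)$ of supports, define
$$\Psi_{\mathbf S}(W)=\sum_r\chi^r_{S_r}(A^rW),\qquad W\in U.$$

For $u\in\mathcal Z$, consider the faces of the $\mathcal A^r$ that minimize the costs $c^r(u)$. Let $\mathbf S(u)$ be the family of their supports, and let $\mathcal B(u)$ be their Minkowski sum. The set $\mathcal B(u)$ is a polytope, and $\mathcal B(u)\subset\mathcal B(u_0)$ for $u$ near $u_0$. The equilibrium loads form the compact set
$$\mathcal E=\{u\in\mathcal Z:\ u\in\mathcal B(u)\}.$$
By Lemma 1(b), each $u_0\in\mathcal Z$ has a neighborhood on which
$$\Phi_t(u)=\Psi_{\mathbf S(u_0)}\big(t(u-u_0)\big)+O(e^{-\epsilon t}). \tag{5}$$

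**Lemma 2.** *If $u(t)\to z^*$, then $z^*\in\mathcal E$. If $z(t)$ has a limit, then the trajectory converges.*

*Proof.* Suppose that $u(t)\to z^*$. By Lemma 1(b), each $\jmath^r(t)$ approaches the face that minimizes $c^r(z^*)$. Thus $z(t)$ approaches the convex set $\mathcal B(z^*)$, and so does its average. If $z(t)\to z^*$, then $u(t)\to z^*$, and every accumulation point of $J(t)$ lies in these faces and has load $z^*$. ∎

An *index* is a pair $i=(r,g)$, where $g$ is a circuit in $E_r$, taken with one of its two signs. It is an *index of* $\mathbf S$ if $g$ is in $S_r$. Set
$$g_i=g,\qquad\lambda_i(\xi)=\frac{\langle A^r\xi,g\rangle}{\langle A^rg,g\rangle},\qquad\delta=\min_{r,e}\frac{a_e^r}{\sum_fa_f^r}.$$
No cycle properly contains another cycle. Therefore
$$\lambda_i(g_i)=1,\qquad|\lambda_i(h)|\le1-\delta\quad\text{for every circuit }h\ne\pm g_i. \tag{6}$$

A *circuit operator* is a linear map of $U$ of the form $L\xi=\sum_iw_i\lambda_i(\xi)g_i$ with $w_i\ge0$. By Lemma 1(a), $-D\Phi_t$ is a circuit operator. So is $-D\Psi_{\mathbf S}$:
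$$-D\Psi_{\mathbf S}(W)\xi=\sum_{i\text{ of }\mathbf S}w_i\lambda_i(\xi)g_i,\qquad0<w_i\le Ce^{-\epsilon|\lambda_i(W)|}. \tag{7}$$

### B. Theta Graphs

**Theorem 2.** *If $G$ is a theta graph and the costs have the form (1), then every trajectory converges. The limit $z^*$ satisfies $|z(t)-z^*|=O(\log t/t)$.*

*Proof.* Let $\zeta=t(z-u)$. Then $\dot\zeta=t\dot z$ and $t\,c^r(z)=A^r\zeta+t\,c^r(u)$. By (2), (4) and Lemma 1(a),
$$\dot\zeta=-\sum_iw_i\big(\lambda_i(\zeta)+s_i\big)g_i,\qquad 0<w_i\le Ce^{-\epsilon|s_i|},$$
where $s_i=\langle t\,c^r(u),g_i\rangle/\langle A^rg_i,g_i\rangle$. Both $\zeta$ and $s_i$ are $O(t)$. For a large constant $C_0$, the terms with $|s_i|>C_0\log t$ therefore contribute $O(t^{-2})$.

Describe $\zeta\in\ker K$ by its flows $\zeta_1,\dots,\zeta_k$ along the branches, from the first pole to the second. These sum to zero. If $g_i$ goes out along branch $j$ and back along branch $l$, then
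$$\lambda_i(\zeta)=\alpha\zeta_j-(1-\alpha)\zeta_l\quad\text{for some }\alpha\in[\delta,1-\delta].$$

Fix $T\ge2$. Define $\theta_k=0$ and $\theta_m=(\theta_{m+1}+C_0\log T)/\delta$ for $m<k$, and let
$$\Lambda(\zeta)=\max_{I\subset\{1,\dots,k\}}\Big(\sum_{j\in I}\zeta_j-\theta_1-\dots-\theta_{|I|}\Big).$$
Suppose that $I$ attains the maximum and has size $m$. Removing or adding one element shows that $\zeta_j\ge\theta_m$ for $j\in I$ and $\zeta_l\le\theta_{m+1}$ for $l\notin I$.

Only a circuit with one branch in $I$ and one outside $I$ affects $\sum_{j\in I}\zeta_j$. Orient it outward along the branch in $I$. Then
$$\lambda_i(\zeta)\ge\delta\theta_m-\theta_{m+1}=C_0\log T,$$
so its contribution is nonpositive whenever $|s_i|\le C_0\log T$. Hence $\frac d{dt}\Lambda(\zeta)\le Ct^{-2}$ almost everywhere on $[1,T]$.

It follows that $\max_j\zeta_j(T)\le C+\theta_1=O(\log T)$. Thus $z-u=O(\log t/t)$ and $\dot u=O(\log t/t^2)$. Integration and Lemma 2 complete the proof. ∎

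## IV. Convergence in Dimension Three

**Theorem 3.** *Let $G$ be any network, with costs of the form (1). If $\dim Q\le3$, then every trajectory converges.*

We may assume that $\dim U=3$. Indeed, adding a disjoint pair of parallel edges with its own population raises the dimension by one and does not affect the rest of the flow.

### A. Approach

We first construct Lyapunov functions from an estimate on areas. With them, we prove that the average load converges, and then that the load itself does.

In this section, $h$ ranges over the circuits $\pm g_i$, which span $U$. Fix a determinant $[\cdot,\cdot,\cdot]$ on $U$, and measure areas by the norm
$$\|\xi\wedge\eta\|=\max_h\,[\xi,\eta,h].$$
Cramer's rule gives $[\xi,\eta,h]g=[g,\eta,h]\xi+[\xi,g,h]\eta+[\xi,\eta,g]h$. Taking $g=g_i$ and applying $\lambda_i$, we obtain
$$\lambda_i(\xi)[g_i,\eta,h]+\lambda_i(\eta)[\xi,g_i,h]=[\xi,\eta,h]-\lambda_i(h)[\xi,\eta,g_i].$$
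Both terms on the left vanish if $g_i=\pm h$. Call $h$ *nearly maximal* for $(\xi,\eta)$ if $[\xi,\eta,h]\ge(1-\delta/2)\|\xi\wedge\eta\|$. For such an $h$ and for $g_i\ne\pm h$, (6) gives
$$\lambda_i(\xi)[g_i,\eta,h]+\lambda_i(\eta)[\xi,g_i,h]\ \ge\ \tfrac\delta2\|\xi\wedge\eta\|. \tag{8}$$

**Lemma 3.** *Let $L(t)$ be circuit operators with continuous weights.*

*(a) If $\dot\xi=-L\xi$ and $\dot\eta=-L\eta$, then, almost everywhere,*
$$\frac d{dt}\|\xi\wedge\eta\|\le-\frac\delta2\Big(\min_h\sum_{g_i\ne\pm h}w_i\Big)\|\xi\wedge\eta\|.$$

*(b) For each $\rho\in U\setminus\{0\}$, there is a norm $N_\rho$ on $U$, independent of $L$, with the following property. If $L$ involves only indices with $\lambda_i(\rho)=0$, and $\dot\xi=-L\xi+f$, then $\frac d{dt}N_\rho(\xi)\le N_\rho(f)$ almost everywhere.*

*Proof.* For (a), differentiate $[\xi,\eta,h]$ for a maximizing $h$ and use (8).

For (b), put $n(\xi)=\|\rho\wedge\xi\|$. Any linear form that vanishes on $\rho$ is $O(n(\xi))$. For each $h$ not parallel to $\rho$, choose a linear form $\pi_h$ with $\pi_h(h)=0$ and $\pi_h(\rho)=1$. With the maximum taken over these $h$, define
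$$N_\rho(\xi)=\max_{h,\pm}\big(\Gamma[\rho,\xi,h]\pm\pi_h(\xi)\big).$$
We take $\pi_{-h}=\pi_h$, so this is a norm. The differences $\pi_h-\pi_{h'}$ vanish on $\rho$. Hence, for large $\Gamma$, any $h$ that attains $N_\rho(\xi)$ is nearly maximal for $(\rho,\xi)$.

Differentiate the corresponding linear form. Indices with $g_i=\pm h$ contribute zero. By (8), every other index contributes at most $w_i(C-\Gamma\delta/2)n(\xi)$, which is nonpositive for large $\Gamma$. ∎

Call a family $\mathbf S$ *flat* if there is a $\rho\ne0$ with $\lambda_i(\rho)=0$ for all indices of $\mathbf S$. For a flat family, Lemma 3(b) applies to the velocity of a solution of $\dot W=\Psi_{\mathbf S}(W)-u_0$. Averaging (7) along a segment shows that it also applies to the difference of two exact or approximate solutions.

**Lemma 4.** *Let $F$ be a smooth Lipschitz vector field on an affine space, with flow $\phi_s$. Let $\omega$ be a smooth one-form such that $\int_0^\infty|\phi_s^*d\omega|\,ds\le C_0$ at every point. Then there are a function $V$ and a Borel one-form $\hat\omega$ such that*
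$$\hat\omega(F)=\omega(F),\qquad|\hat\omega|\le|\omega|+C_0|F|,$$
*and the increment of $V$ along every piecewise $C^1$ curve equals the integral of $\hat\omega$.*

*Proof.* Let $\omega_T=\omega+\iota_F\int_0^T\phi_s^*d\omega\,ds$, where $\iota_F$ is contraction with $F$. These forms satisfy the two displayed relations and converge pointwise to a form $\hat\omega$. Cartan's formula gives $d\omega_T=\phi_T^*d\omega$.

A closed curve bounds a cone $\Sigma$, and $\oint\omega_T=\int_\Sigma\phi_T^*d\omega$. The left side tends to $\oint\hat\omega$ by dominated convergence. The right side is integrable in $T$ by Fubini's theorem. Hence $\oint\hat\omega=0$, and we define $V$ by integration from a base point. ∎

### B. Convergence of the Average Load

The level sets of $u\mapsto\mathbf S(u)$ divide $\mathcal Z$ into finitely many relatively open convex *cells*. We write $\Psi_\sigma$ and $\mathcal B(\sigma)$ for the objects attached to a cell $\sigma$.

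On $\sigma$, we have $\langle c^r(u),g\rangle=0$ for every index $(r,g)$ of $\sigma$. Hence $\lambda_i(\rho)=0$ for these indices whenever $\rho$ is parallel to $\sigma$, and (3) gives $\Psi_\sigma(W+\rho)=\Psi_\sigma(W)$. Call $\sigma$ *sliding* if $\dim\sigma\ge1$ and $\mathcal B(\sigma)$ meets the affine hull $\operatorname{aff}\sigma$.

**Lemma 5.** *For each sliding cell $\sigma$, some point $z_\sigma\in\operatorname{aff}\sigma$ lies in the closure of $\Psi_\sigma(U)$. If $\dim\sigma\ge2$, then $\mathcal B(\sigma)\cap\operatorname{aff}\sigma=\{z_\sigma\}$.*

*Proof.* Suppose that $\nu=\sum_i\alpha_ig_i$, where the sum is over indices of $\sigma$ and $\alpha_i\lambda_i(\nu)\le0$ for each $i$. We claim that $\nu$ is a multiple of every $\rho\ne0$ parallel to $\sigma$. If it is not, choose $h$ with $[\rho,\nu,h]=\|\rho\wedge\nu\|>0$. By (8), $\lambda_i(\nu)[\rho,g_i,h]>0$ whenever $g_i\ne\pm h$. Thus $\alpha_i[\rho,g_i,h]\le0$ for all $i$. Summing gives $[\rho,\nu,h]\le0$, a contradiction.

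Now take $z_1=\sum_rx_1^r$ in $\mathcal B(\sigma)\cap\operatorname{aff}\sigma$, with each $x_1^r$ in its face. For each integer $k$, Brouwer's theorem gives $\nu_k\in U$ with $\Psi_\sigma(k\nu_k)=z_1+\nu_k$. Along a subsequence, $\nu_k\to\nu$ and the summands of $\Psi_\sigma(k\nu_k)$ tend to points $x_2^r$. Because the entropy is bounded, $x_2^r$ minimizes $\langle A^r\nu,\cdot\rangle$ on its face.

Conformal decompositions of the differences $x_2^r-x_1^r$ show that the claim applies to $\nu$. We can therefore take $z_\sigma=z_1+\nu$.

Finally, the claim applies to the difference of any two points of $\mathcal B(\sigma)\cap\operatorname{aff}\sigma$, since the relevant $\lambda_i$ vanish on it. If $\dim\sigma\ge2$, this difference must be zero. ∎

**Lemma 6.** *For each smooth compactly supported one-form $\omega$ on $\mathcal Z$, there is a locally Lipschitz function $V$ with the following property. If a segment lies in a sliding cell $\sigma$ and on a line through $z_\sigma$, then the increment of $V$ along it equals the integral of $\omega$.*

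*Proof.* For fixed $t$, consider the autonomous field $F_t(u)=\Phi_t(u)-u$. Its derivative is $-L-\mathrm{Id}$ with $L$ a circuit operator. By Lemma 3(a), its flow multiplies areas by at most $e^{-2s}$ in time $s$.

Lemma 4 gives forms $\hat\omega_t$ and functions $V_t$, with local bounds that do not depend on $t$. After adding constants, a sequence of the $V_t$, with $t\to\infty$, converges locally uniformly to a function $V$.

Let $\gamma$ be a compact segment in $\sigma$, parametrized by $\gamma'=z_\sigma-\gamma$. Fix $W\in U$. By (5) and the invariance of $\Psi_\sigma$ along $\sigma$, the field $F_t(\gamma+W/t)$ tends uniformly to $\Psi_\sigma(W)-\gamma$. The form $\hat\omega_t-\omega$ annihilates $F_t$. Hence the increment of $V_t$ along $\gamma+W/t$ is
$$\int_\gamma\omega+O(|\Psi_\sigma(W)-z_\sigma|)+o(1).$$
Let $t\to\infty$, and then let $\Psi_\sigma(W)\to z_\sigma$. Segments that contain $z_\sigma$ are covered by continuity. ∎

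**Proposition 1.** *If $\dim U=3$, then $u(t)$ has a limit.*

*Proof.* Let $\Omega$ be the limit set of $u$. A *limit curve* is a locally uniform limit of $\tau\mapsto u(t_ne^\tau)$ with $t_n\to\infty$. By (4), these maps are uniformly Lipschitz, so a limit curve passes through each point of $\Omega$. Every limit curve lies in $\Omega$. By (5) and the convexity of $\mathcal B$, it satisfies $\gamma'\in\mathcal B(\gamma)-\gamma$ almost everywhere.

*Step 1: Lyapunov functions.* For almost every $\tau$, the vector $\gamma'$ is parallel to the cell $\sigma$ that contains $\gamma$. If $\gamma'\ne0$, then $\gamma+\gamma'\in\mathcal B(\sigma)\cap\operatorname{aff}\sigma$, so $\sigma$ is sliding. By Lemma 5, the line $\gamma+\mathbb R\gamma'$ passes through $z_\sigma$. Hence each pair $(\omega,V)$ from Lemma 6 satisfies
$$(V\circ\gamma)'=\omega(\gamma')\quad\text{almost everywhere.} \tag{9}$$

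We use the following standard principle; compare [19]. Let $\mathcal E'$ be a closed set with $V(\mathcal E')$ finite. Suppose that, on every limit curve, (9) is nonnegative, and is positive outside $\mathcal E'$. Then $\Omega\subset\mathcal E'$.

To prove it, suppose that $V(u(t))$ has no limit. It then crosses some interval $[a',a]$ downward infinitely often, where $a'<a$ and $a\notin V(\mathcal E')$. Starting at the last visit to level $a$ in each crossing, we obtain a limit curve with $V(\gamma(0))=a$ and $V(\gamma(\tau))\le a$ for small $\tau>0$. This is impossible. Hence $V$ is constant on $\Omega$, which forces $\Omega\subset\mathcal E'$.

*Step 2: $\Omega\subset\mathcal E$.* If $u_0\notin\mathcal E$, some linear form is positive on $\mathcal B(u)-u$ for all $u$ near $u_0$. Multiply countably many such forms by bump functions, and add them with sufficiently small coefficients. This gives a smooth compactly supported $\omega$ that vanishes on $\mathcal E$ and is positive on $\mathcal B(u)-u$ for all $u\in Q\setminus\mathcal E$.

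By Lemma 5, $\mathcal E$ consists of finitely many points and finitely many segments in one-dimensional sliding cells. By Lemma 6, $V$ is constant on each of these segments. The principle applies with $\mathcal E'=\mathcal E$.

*Step 3: segments of equilibria.* Let $\sigma$ be a one-dimensional sliding cell, and let a limit curve have $\gamma(0)=u_0\in\sigma$. The function $W=Z-tu_0$ satisfies $W(t_n)=o(t_n)$. By (5),
$$\dot W=\Psi_\sigma(W)-u_0+o(1)\quad\text{on }[t_n,(1+\epsilon)t_n].$$
The line $W_0+(t-t_n)(z_\sigma-u_0)$ solves this equation with defect $|\Psi_\sigma(W_0)-z_\sigma|$, which can be made arbitrarily small. Lemma 3(b) gives $W(t)=(t-t_n)(z_\sigma-u_0)+o(t_n)$. Thus every limit curve satisfies $\gamma'=z_\sigma-\gamma$ almost everywhere in $\sigma$.

Choose a finite set $\mathcal E_0$, containing all the points $z_\sigma$, such that $\mathcal E\setminus\mathcal E_0$ is a disjoint union of segments, each open in $\mathcal E$ and contained in one cell. Using bump functions again, choose $\omega$ with $\omega(z_\sigma-u)>0$ on these segments. Limit curves lie in $\mathcal E$ and have zero derivative almost everywhere in $\mathcal E_0$. The principle gives $\Omega\subset\mathcal E_0$. Since $\Omega$ is connected, it is a single point. ∎

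### C. Convergence of the Load

It remains to exclude oscillations that disappear on averaging. We first describe $\Psi_{\mathbf S}$ far from the origin.

**Lemma 7.** *If $|W_n|\to\infty$, then there are a flat family $\mathbf S'$ and a point $W'\in U$ such that, along a subsequence, $\Psi_{\mathbf S}(W_n+\xi)\to\Psi_{\mathbf S'}(W'+\xi)$ locally uniformly in $\xi$.*

*Proof.* Pass to a subsequence on which $W_n/|W_n|\to\rho$ and each $x_n^r=\chi^r_{S_r}(A^rW_n)$ converges. Let $S_r'$ be the support of the limit. By (3), $\lambda_i(W_n)$ converges for every index $i$ of $\mathbf S'$. Hence $\lambda_i(\rho)=0$, so $\mathbf S'$ is flat. A linear image of $U$ is closed, so these limits equal $\lambda_i(W')$ for some $W'\in U$.

Fix $\xi$. The bound $|M_{ef}(x)|\le x_e$ shows that $\chi^r_{S_r}(A^r(W_n+\xi))$ is within a constant factor of $x_n^r$ in each coordinate. Its accumulation points therefore have support $S_r'$ and satisfy (3) with $y=A^r(W'+\xi)$. This proves pointwise convergence. The common Lipschitz bound makes it locally uniform. ∎

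**Proposition 2.** *Let $\dim U=3$, let $\mathbf S$ be any family of supports, and let $z^*\in\mathcal Z$. If a $C^1$ curve in $U$ satisfies*
$$\dot W=\Psi_{\mathbf S}(W)-z^*+O(e^{-\epsilon t}),\qquad W(t)=o(t),$$
*then $\dot W\to0$.*

*Proof.* Put $F=\Psi_{\mathbf S}-z^*$ and $v=F(W)$. Then $v$ is bounded, and (7) gives
$$\dot v=-\sum_iw_i\lambda_i(v)g_i+O(e^{-\epsilon t}). \tag{10}$$

If $\mathbf S$ has no indices, then $v$ is constant and hence zero. Suppose that all its indices have the same circuit $\pm g$. Then $v$ is constant modulo $g$, and $W=o(t)$ forces $v=\beta(t)g$. We have $\dot\beta=-(\sum_iw_i)\beta+O(e^{-\epsilon t})$, so $|\beta|$ has a limit. This limit is zero because $\beta$ is continuous and its time average tends to zero.

From now on, $\mathbf S$ has two nonparallel circuits.

*Step 1: $F$ vanishes at every finite accumulation point $W_\infty$ of $W$.* Take $\omega=\psi\langle F,\cdot\rangle$, where $\psi\ge0$ is a bump function equal to one near $W_\infty$. By Lemma 3(a) and (7), the flow of $F$ never expands areas, and it contracts them at a fixed positive rate while it is in the support of $\psi$. Lemma 4 therefore applies, with $\hat\omega$ bounded. Consequently,
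$$V(W(t))=\int_0^t\psi(W)|v|^2\,ds+O(1).$$
The left side is bounded along times at which $W\to W_\infty$, so the integral is finite. Since $W$ is Lipschitz, $F(W_\infty)=0$.

*Step 2: outward motion would persist.* We show that there are no times $t_n\to\infty$ with
$$|W(t_n)|\to\infty,\qquad W(t_n)/|W(t_n)|\to\rho,\qquad v(t_n)\to\beta\rho,\quad\beta>0.$$
Choose a narrow convex cone around $\rho$ on which $|\lambda_i(W)|\ge\epsilon|W|$ for all $i$ with $\lambda_i(\rho)\ne0$. Choose a small ball around $\beta\rho$ inside this cone.

Let $n$ be large. As long as $\dot W$ remains in the ball after time $t_n$, the point $W$ remains in the cone and $|W(t)|\ge\epsilon(|W(t_n)|+t-t_n)$. By (7), the indices with $\lambda_i(\rho)\ne0$ then contribute $o(1)$ to the integral of (10).

Apply Lemma 3(b) to $v-\beta\rho$, treating these terms as errors. It gives $v-\beta\rho=o(1)$ uniformly, so $\dot W$ never leaves the ball. This contradicts $W=o(t)$.

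*Step 3: $\liminf|v|=0$.* Suppose that $|v|\ge\eta>0$ for all large $t$. By Step 1, $|W|\to\infty$. Define
$$m_h=[W,v,h],\qquad m=\|W\wedge v\|.$$
If $h$ is nearly maximal and $g_i\ne\pm h$, then (8) gives
$$\lambda_i(v)[W,g_i,h]\ge\tfrac\delta2m-C|\lambda_i(W)|.$$
When $C|\lambda_i(W)|>\delta m/4$, (7) gives $w_i|\lambda_i(W)|\le Ce^{-\epsilon m}$. Hence every nearly maximal $h$ satisfies
$$\dot m_h\le-\frac\delta4\,m\sum_{g_i\ne\pm h}w_i+Ce^{-\epsilon m}+Ce^{-\epsilon t}. \tag{11}$$

Choose $t_n\to\infty$ such that $R=|W(t_n)|$ is the minimum of $|W|$ on $[t_n,\infty)$. Then $R\to\infty$ and $R=o(t_n)$. Let $I=[t_n,t_n+R^3]$. By (11), the total increase of $\max(m,\sqrt R)$ on $I$ is $o(1)$. Its size and total variation on $I$ are therefore $O(R)$.

We also have $|W|=O(R)$ on $I$. Otherwise, along a subsequence, consider the first time at which $|W|$ attains its maximum on $I$. At that time, $m=o(|W|)$ and $\frac d{dt}|W|\ge0$. Since $|v|\ge\eta$, this contradicts Step 2.

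By the pigeonhole principle, $I$ contains an interval $I'$ of length $R^2$ on which $\max(m,\sqrt R)$ varies by $O(1)$. Suppose that $m\ge R^{2/3}$ somewhere on $I'$. Then $m\ge R^{2/3}-O(1)$ throughout $I'$.

Let $h$ attain $m$ at the right endpoint of $I'$. Applying (11) backward in time shows that $m_h\ge m-O(1)$ on all of $I'$, so $h$ remains nearly maximal. Integrating (11) gives
$$\int_{I'}\sum_{g_i\ne\pm h}w_i\,dt=O(R^{-2/3}).$$
By (10), $v$ varies by $O(R^{-2/3})$ modulo $h$. Its mean on $I'$ is $O(1/R)$, because $|W|=O(R)$. Thus $v\in\mathbb Rh+O(R^{-2/3})$, and $m_h=O(R^{1/3})$. This is a contradiction.

Hence $m<R^{2/3}$ on $I'$. As $|W|\ge R$, the component of $v$ orthogonal to $W$ is $o(1)$. It follows that $\big|\frac d{dt}|W|\big|\ge\eta/2$ throughout $I'$. Then $|W|$ changes by at least $\eta R^2/2$, which contradicts $|W|=O(R)$.

*Step 4: $\limsup|v|=0$.* Consider the finitely many equations $\dot Y=\Psi_{\mathbf S'}(Y)-z^*$ with $\mathbf S'$ flat. Lemma 3(b) has two consequences for them:

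- There is a common constant $\Gamma\ge1$ such that $|\dot Y(s)|\le\Gamma|\dot Y(0)|$ for $s\ge0$.
- Two solutions of the same equation stay a bounded distance apart. Thus $\ell_{\mathbf S'}=\limsup|Y(s)|/s$ depends only on $\mathbf S'$.

Suppose that $\limsup|v|>0$. Choose $\eta>0$ such that $2\Gamma\eta$ is smaller than $\limsup|v|$ and smaller than every nonzero $\ell_{\mathbf S'}$. By Step 3, there are intervals $[t_n,t_n']$, with $t_n\to\infty$, on which $|v|$ goes from $\eta$ to $2\Gamma\eta$ and stays between these values. By Step 1, $|W(t_n)|\to\infty$.

By Lemma 7, along a subsequence, $v(t_n+s)$ converges locally uniformly to $\dot Y(s)$ for a solution $Y$ of one of these equations. Since $|\dot Y|\le\Gamma\eta$, we must have $t_n'-t_n\to\infty$. Hence $\eta\le|\dot Y(s)|\le\Gamma\eta$ for all $s\ge0$.

The choice of $\eta$ forces $\ell_{\mathbf S'}=0$, so $Y=o(s)$. But the preceding part of the proof, applied to $Y$ and $\mathbf S'$, gives $\liminf|\dot Y|=0$. This is a contradiction. ∎

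*Proof of Theorem 3.* By Proposition 1, $u(t)\to z^*$. By (5), $W=Z-tz^*$ satisfies the assumptions of Proposition 2. Hence $z-z^*=\dot W\to0$, and Lemma 2 applies. ∎

*Proof of Theorem 1(a).* Every circuit lies in one block. Each $\mathcal A^r$ is therefore a product of flow polytopes, one for each block, and (2) splits into independent systems on the blocks. Apply Theorem 2 or Theorem 3 to each of them. ∎

## V. Failure of Convergence on the Remaining Networks

### A. Two Unavoidable Minors

Let $T(a,b,c)$ be the triangle whose sides consist of $a$, $b$ and $c$ parallel edges. Such a minor is given by three disjoint trees and a set of edges between them. Every cycle of the minor extends uniquely through the trees to a cycle of the graph.

**Lemma 8.** *A block of cycle rank at least four that is not a theta graph has $T(3,2,1)$ or $T(2,2,2)$ as a minor.*

*Proof.* Every proper 2-connected subgraph of a block has an *ear*, a path that meets it only at two distinct ends. Adding an ear preserves 2-connectivity and raises the cycle rank by one.

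Take a theta subgraph with at least three branches that is maximal for its poles. It has an ear, and by maximality one end of that ear is interior to a branch. Keep the ear and three branches that contain its ends. Add one more ear, and suppress the vertices of degree two. The result is a loopless 2-connected graph $H$ with $n\ge3$ vertices, $n+3$ edges and minimum degree at least three.

Suppose that $n\ge4$, and let $H'$ be a minimal 2-connected spanning subgraph of $H$. By Tutte's lemma [20], for any edge of a 2-connected graph with at least four vertices, either deletion or contraction preserves 2-connectivity. Hence every edge of $H'$ can be contracted.

The graph $H'$ has at least $n\ge4$ edges, and at most three edges of $H$ lie outside it. Some edge of $H'$ therefore has no parallel edge in $H$. Contracting it preserves all the listed properties of $H$.

We eventually reach $n=3$. The three multiplicities are then positive, have sum six, and have pairwise sums at least three. ∎

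A *lens* is a cycle formed by two internally disjoint directed paths with the same first and last vertices.

**Lemma 9.** *If the block in Lemma 8 belongs to an acyclic two-terminal network, the minor can be chosen so that all its cycles extend to lenses.*

*Proof.* The blocks of the network are arranged in series, and each is itself two-terminal. Order the vertices of our block topologically. A *cut* is the set of edges from an initial segment $X$ to its complement $Y$.

Suppose first that every cut has at most three edges. A cycle then crosses each cut at most twice. Its two arcs between its first and last vertices must each cross every intermediate cut exactly once, so both are directed. Every cycle is a lens, and Lemma 8 suffices.

Now suppose that some cut has $k\ge4$ edges. Choose a spanning tree of $X$ directed away from the origin, and a spanning tree of $Y$ directed toward the destination. For a vertex $y\in X$ other than the origin, let $X_1$ be the subtree rooted at $y$, and let $X_0=X\setminus X_1$.

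Contract the trees on $X_0$, $X_1$ and $Y$. Keep the edges that enter $y$ and the edges of the cut. This gives $T(d,k_0,k_1)$, where $d$ is the in-degree of $y$ and $k_j$ is the number of cut edges leaving $X_j$. The directions of the trees show that all its cycles extend to lenses. It remains to choose $y$.

If a vertex of $X$ has in-degree at least two, let $y$ be the last such vertex in $X$. A directed path from $y$ stays in $X_1$ until it crosses the cut, so $k_1\ge1$. Every edge between $X_0$ and $X_1$ enters $y$. As $y$ is not a cut vertex, $k_0\ge1$. Since $d\ge2$ and $k_0+k_1\ge4$, we obtain one of the two minors. The case in which a vertex of $Y$ has out-degree at least two is symmetric.

In the remaining case, the block consists of the two trees and the cut. Its cycle rank is $k-1$, so $k\ge5$. Since it is not a theta graph, it has at least three vertices of degree at least three. Two of them lie in the same tree, which by symmetry we take to be the tree on $X$.

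Let $y$ be the head of a tree edge on the path between them. The block has no vertex of degree one, so $k_0,k_1\ge2$. Thus $T(1,k_0,k_1)$ contains $T(3,2,1)$. ∎

### B. Four Populations

*Proof of Theorem 1(b).*

*Step 1: the circuits.* Take the minor from Lemma 9. Call the edges on its three sides $e_j$, $f_j$ and $h_j$, and orient them around the triangle for the purpose of writing circuits. Set
$$g_1=e_1+f_1+h_1,\qquad g_2=e_2+f_1+h_1,$$
and
$$\begin{aligned}
&g_3=e_1-e_3, &&g_4=e_3+f_2+h_1 &&\text{in }T(3,2,1),\\
&g_3=e_1+f_2+h_2, &&g_4=h_1-h_2 &&\text{in }T(2,2,2).
\end{aligned}$$
Extend these circuits to lenses of $G$. Mark four edges: first $f_1$, $h_1$ and $e_1$, and then $e_3$ in the first case or $h_2$ in the second. Up to the sign of each row, the entries of $(g_1,\dots,g_4)$ on the marked edges form the matrix $D_0$, where
$$D_\varrho=\begin{pmatrix}1+\varrho&1&\varrho&0\\1&1&0&1\\1&0&1+\varrho&-\varrho\\0&0&-1&1\end{pmatrix}.$$

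*Step 2: the instance.* Slopes $\hat a^i_e$ define a matrix $D_{ij}=\sum_e\hat a_e^i\,g_i(e)g_j(e)$. Give population $i$ slope one on the $i$th marked edge. Also give population 1 slope $\varrho$ on the third marked edge, and population 3 slope $\varrho$ on the fourth. If all other slopes are zero, then $D=D_\varrho$.

The principal minors of $D_\varrho$ on $\{1,2\}$, $\{1,2,4\}$ and $\{1,2,3\}$ are $\varrho$, $\varrho$ and $\varrho^2$. All the others tend to one as $\varrho\to0$. Choose $\varrho>0$ small, and then make the other slopes positive and sufficiently small. In this way, $D$ has positive principal minors and is as close to $D_0$ as we wish.

Extend the $i$th lens by a directed path from the origin and a directed path to the destination. Since $G$ is acyclic, the resulting set $E_i$ has exactly two routes and one cycle. Give population $i$ demand $2d_i$, where
$$(d_1,d_2,d_3,d_4)=(2,1,\theta,\theta^2)$$
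and $\theta$ is a small absolute constant. We require $|D-D_0|\le\theta^3$.

Write $\jmath^i=\bar\jmath^i+\xi_ig_i$, where $\bar\jmath^i$ is the even split and $|\xi_i|\le d_i$. Use the slopes $k_i\hat a_e^i$, and choose positive offsets that make the two routes of each population equally costly at $\xi=0$. Then (2) becomes
$$\dot\xi_i=-k_i\mu_i(\xi_i)(D\xi)_i,\qquad\mu_i=\Big(\sum_{e\in g_i}1/\jmath_e^i\Big)^{-1}. \tag{12}$$
Choose $k_i>0$ so that the four numbers $k_i\mu_i(0)$ are $4,4,1,1$.

*Step 3: uniqueness and instability.* Every equilibrium satisfies $\xi_i(D\xi)_i\le0$ for all $i$. For a matrix with positive principal minors, this forces $\xi=0$ [21]. The equilibrium is therefore unique.

For $D=D_0$, the linearization of (12) at zero has characteristic polynomial
$$s(s+8)(s+1)^2+16=s^4+10s^3+17s^2+8s+16.$$
It has no root on the imaginary axis. It fails the Routh–Hurwitz test, because $10\cdot17\cdot8<8^2+10^2\cdot16$. Hence zero is hyperbolic and unstable for $D$ near $D_0$.

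By the stable manifold theorem, the initial points attracted to zero form a null set. The $g_i$ are independent because $D$ is invertible, so the load determines $\xi$. By Lemma 2, $z(t)$ has no limit for any initial point outside this null set.

*Step 4: time averages.* Let $y_i=-\langle\log\jmath^i,g_i\rangle/k_i$. This maps the interior states homeomorphically onto $\mathbb R^4$, and $\xi_i\to\mp d_i$ as $y_i\to\pm\infty$. By (3) and (4), $\dot y=D\xi$.

We have $\dot y_1=\xi_1+\xi_2+O(\theta^3)$ and $d_1>d_2$. Hence some strip $|y_1|\le C_1$ is forward invariant. In this strip, define
$$p_1=\frac{y_2-y_1}{\theta^2},\qquad p_2=y_3-y_1,\qquad p_3=\frac{y_4}\theta,\qquad p_{j+3}=-p_j.$$
Up to errors $O(\theta)$, the derivatives of $p_1,p_2,p_3$ are $\xi_4/d_4$, $-\xi_2/d_2$ and $-\xi_3/d_3$. Thus there is a constant $C_2\ge1$ such that, for all integers $j$,
$$|\dot p_j|\le1+O(\theta),\qquad\dot p_{j+1}=\operatorname{sgn}p_j+O(\theta)\quad\text{when }|p_j|\ge C_2. \tag{13}$$
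The constants in $O(\theta)$ are absolute.

Fix $a_0$ much larger than $C_2$. Suppose that at some time
$$p_{j-1}=b\ge a_0/2,\qquad|p_j|\le1,\qquad p_{j+1}=-a\le-a_0. \tag{14}$$
By (13), all three quantities increase at rate $1+O(\theta)$ until $p_{j+1}$ reaches zero, except during initial and final periods of length $O(C_2)$. This phase lasts at most $2a$. At its end, $p_j\ge3a/4$ and $p_{j+2}=-p_{j-1}\le-b-3a/4$.

Therefore (14) holds again with $j+1$ in place of $j$, and $a+b$ has grown by at least $a/2$. By induction, $a+b$ is at least a quarter of the elapsed time at the end of each phase.

So $y(t)/t$ does not tend to zero, and neither does the time average of $\xi$. By Lemma 2 and uniqueness, $u(t)$ has no limit. The initial points in the strip that satisfy (14) contain a nonempty open set.

Finally, a small change of the costs perturbs $D$ and replaces $D\xi$ by $D(\xi-\xi^*)$, with $\xi^*$ small. Steps 3 and 4 then apply with $\xi^*$ as the equilibrium. ∎

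**Remark.** The instability in Step 3 depends on the metric only through the positive numbers $\mu_i(0)$, which are absorbed by the $k_i$. Replacing the entropy by another smooth Hessian metric for each population, chosen independently of the costs, therefore cannot restore global convergence on these networks.

## VI. Examples

### A. Scenario 1: Several Equilibria

Join two pairs of parallel edges, $e_1,e_2$ and $f_1,f_2$, in series, and add a direct edge $h_1$ from the origin to the destination. This network has cycle rank three. With the conventions of Section V-B, let three populations use the lenses
$$e_1+f_1+h_1,\qquad e_2+f_1+h_1,\qquad e_1+f_2+h_1.$$
Give them slope one on $h_1$, $f_1$ and $e_1$, respectively, and small slopes elsewhere. Choose offsets that make the even split an equilibrium.

The matrix $D$ is close to the one with rows $(1,1,1)$, $(1,1,0)$ and $(1,0,1)$, whose determinant is $-1$. The even split is therefore linearly unstable and attracts only a null set. By Theorem 3, all other trajectories converge as well, to equilibria with different loads.

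### B. Scenario 2: The Number of Populations

Suppose that there are at most three populations and that each $E_r$ contains a single cycle. Then $\dim Q\le3$, so Theorem 3 applies on any network. Among populations of this kind, the number four in Theorem 1(b) is the smallest possible.

### C. Scenario 3: The Test Network of [1]

In the first test network of [1], consider the routes from vertex 1 to vertex 8. Vertices 2 through 7 form a block with eleven edges and cycle rank six, and this block is not a theta graph. By Theorem 1(b), these routes carry affine instances with a unique equilibrium that the HRF misses from almost every initial point.

## VII. Conclusion

For population-specific, strictly increasing affine functions of the total load, we have identified the acyclic two-terminal networks on which the HRF always brings the loads to equilibrium. They are those whose blocks are theta graphs or have cycle rank at most three. The condition is sufficient on all directed networks with acyclic population subgraphs, and it requires no monotonicity, potential or uniqueness.

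The results concern the continuous-time flow, and they give a rate only for theta graphs. When an equilibrium load can be divided among the populations in several ways, we have not shown that the division converges. The classification for nonlinear costs, including the emission costs of [1], remains open.
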